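\documentclass[letter]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\mid}{\,|\,}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ser}{\mathrm{SER}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\begin{document}

\title{A Two-Codeword Proof that Generalized Reed--Muller Codes Achieve Capacity on Sufficiently Symmetric Channels}
\author{Claude}
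\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves and Pfister proved that generalized Reed--Muller codes over $\F_q$ have vanishing symbol error rate below capacity on two classes of memoryless channels: those with affine symmetry and, for prime $q$, those with additive symmetry that meet a nondegeneracy condition.
This paper gives a short, self-contained proof.
It compares the transmitted codeword with a second codeword drawn from the posterior distribution, and its main tools are the chain rule and Pinsker's inequality.
Under the same symmetry assumptions, and without the nondegeneracy condition, the proof also shows that the block error probability vanishes.
\end{abstract}

\section{Introduction}

The codewords of a Reed--Muller (RM) code~\cite{Muller,Reed} are the value tables of low-degree polynomials over $\F_2$.
Replacing $\F_2$ by an arbitrary finite field gives the generalized Reed--Muller (GRM) codes of Kasami, Lin, and Peterson~\cite{Kasami}.

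Kudekar et al.\ showed that these codes achieve capacity on erasure channels~\cite{Kudekar}.
For RM codes below capacity on binary memoryless symmetric (BMS) channels, Reeves and Pfister proved that the bit error rate vanishes~\cite{RP-bms}, and Abbe and Sandon proved that the block error probability does~\cite{AS-block}.
Non-binary channels were treated by Reeves and Pfister in~\cite{RP-grm}.
Simpler arguments have since appeared~\cite{AS-camellia,PR-nesting,Pfister}, and the simplest that we know for GRM codes is Pfister's~\cite{Pfister}.

Our purpose is to give a simpler proof of the following theorem, whose terms are defined in Sections~\ref{sec:channels} and~\ref{sec:codes}.
It contains \cite[Theorem~1]{RP-grm}, where case~(ii) also assumes that the smallest principal inertia component of the channel is positive.

\begin{theorem}\label{thm:main}
Let $W$ be a memoryless channel with inputs in $\F_q$, capacity $C$, and symmetry group $G$. Assume that either
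\begin{enumerate}[(i)]
\item $G$ contains the affine group of $\F_q$, or
\item $q$ is prime and $G$ contains the additive group of $\F_q$.
\end{enumerate}
If a GRM code of length $q^m$ has rate $C-\gamma$ with $\gamma>0$, then its symbol error rate (SER) under symbol-MAP decoding satisfies
\begin{equation}\label{eq:main}
\ser\le 3q\exp\left(-\frac{\gamma^2}{8}\,q^{\gamma\sqrt{m}/(2q)-5}\right).
\end{equation}
Consequently, along any sequence of GRM codes over $\F_q$ whose lengths strictly increase and whose rates tend to some $R\in[0,C)$, both the SER and the block-MAP error probability tend to zero.
\end{theorem}

The two corollaries in~\cite{RP-grm} follow as well.

\begin{cor}\label{cor:prime}
If $q$ is prime and $G$ is transitive, then the conclusions of Theorem~\ref{thm:main} hold for a suitable labeling of the inputs by $\F_q$.
\end{cor}

\begin{cor}\label{cor:scramble}
Let $W$ be any memoryless channel with inputs in $\F_q$, and let $I_s$ be its information rate under uniform inputs.
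If each code symbol is first passed through an independent, uniformly random affine permutation of $\F_q$ that the receiver knows, then the conclusions of Theorem~\ref{thm:main} hold with $I_s$ in place of $C$.
\end{cor}

The idea is as follows.
Let $\bX$ be the transmitted codeword and draw $\bX'$ from the posterior distribution given the channel output.
These two codewords play interchangeable roles.
Suppose that, for some $a\neq0$, the event $X_0'=X_0+a$ is not extremely rare.
Conditioning on it then has little effect on the outputs at the nonzero points of a random subspace that covers a small fraction of the positions.
Those outputs look like a typical observation of $\bX$ and also like a typical observation of $\bX'$, so they can hardly tell $X_0$ from $X_0+a$.
Either hypothesis of Theorem~\ref{thm:main} extends this from $a$ to every shift, and so the outputs say almost nothing about $X_0$.
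That is impossible, because the code punctured to the subspace still has rate below capacity.

\subsubsection*{Comparison with prior work}
The proof in~\cite{RP-grm} analyzes the spectrum of an overlap matrix along a family of degraded channels, using the EXIT area theorem and the Efron--Stein--Steele inequality.
It is put in a general form for group codes in~\cite{PKCR}.
Abbe and Sandon~\cite{AS-camellia} instead estimate a bit from every subspace of a given dimension and bound the variance of a majority vote.
They remark that their method extends to prime $q$.
Pfister~\cite{Pfister} uses the same subspaces.
He reduces to the all-zero codeword, multiplies the local likelihood ratios, and applies a Chernoff bound and Finner's inequality~\cite{Finner}.
The resulting Bhattacharyya parameters are then compared with mutual information.
The non-binary extension is in \cite[App.~C]{Pfister}.

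We take two things from this line of work: the family of subspaces~\cite{AS-camellia} and the chain-rule bound of Lemma~\ref{lem:weak}~\cite{AS-block,AS-camellia,Pfister}.
Lemma~\ref{lem:sample} is also known in substance.
It combines Shearer's inequality~\cite{Shearer} with Pinsker's, and similar steps appear in work on parallel repetition~\cite{Raz} and read-$k$ tail bounds~\cite{GLSS}.
Finner's inequality is the dual form of Shearer's, and it is derived from it in \cite[App.~A]{Pfister}.
Thus, our proof and Pfister's rest on the same fact about product measures.

The contribution here is the comparison of two codewords in~\eqref{eq:swap}, which replaces the construction and analysis of a combined estimator.
This has three effects.
First, Finner's inequality, the Chernoff bound, and the Bhattacharyya parameters are all unnecessary.
Second, no symmetry of local estimates has to be established, because it suffices to know the symmetry of one probability mass function, that of $(\bX,\bX')$.
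Third, cases (i) and (ii) share one proof and differ by a sentence.
In addition, Lemma~\ref{lem:sample} controls the rate of the punctured code, so no central limit theorem or point-mass estimate is needed.

Exchanging the truth with a posterior sample is the Nishimori identity of statistical physics~\cite{Nishimori}.
Following an entropy bound on conditioned measures by a triangle inequality is in the spirit of Marton's proof of the blowing-up lemma~\cite{Marton}.
We claim no priority for the parts of Theorem~\ref{thm:main} that go beyond~\cite{RP-grm}, and for $q=2$ the bound in~\cite{Pfister} has better constants than~\eqref{eq:main}.

\subsubsection*{Notation}
Vectors are written in boldface and $Y_T=(Y_v)_{v\in T}$ is a subvector.
The law of $Z$ is $P_Z$, and its law given an event $A$ is $P_{Z|A}$.
The total variation distance is $\|P-Q\|\coloneqq\sup_B|P(B)-Q(B)|$.
It does not increase when a map is applied to both laws, and it bounds the difference between the expectations of any function with values in $[0,1]$.
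Entropy, mutual information, and relative entropy are in nats, so Pinsker's inequality reads $\|P-Q\|^2\le\frac12D(P\,\|\,Q)$~\cite{CT}.
Rates and capacities are in $q$-ary symbols per channel use, so they lie in $[0,1]$.

\section{Channels}\label{sec:channels}

\subsection{Finite-Input Channels}

A channel $W$ assigns an output law $W_x$ to each $x\in\F_q$.
Put $\bar W\coloneqq\sum_xW_x$.
The vector of densities $(dW_x/d\bar W)_{x\in\F_q}$ is a sufficient statistic for the input, so we may use it as the output~\cite{Blackwell}.
This changes no mutual information or MAP error probability considered below.
Each output is then a probability vector $y=(y(x))_{x\in\F_q}$, and
\begin{equation}\label{eq:standard}
W_x(dy)=y(x)\,\bar W(dy).
\end{equation}

\subsection{Channel Symmetry}

A permutation $\sigma$ of $\F_q$ acts on probability vectors by $(\sigma y)(\sigma x)=y(x)$ and on their laws by pushforward.

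\begin{definition}
The \emph{symmetry group} $G$ of $W$ consists of the permutations $\sigma$ with $\sigma W_x=W_{\sigma x}$ for every $x$.
By~\eqref{eq:standard}, these are exactly the permutations that preserve $\bar W$.
\end{definition}

The \emph{additive group} consists of the maps $x\mapsto x+b$, and the \emph{affine group} of the maps $x\mapsto\alpha x+b$ with $\alpha\ne0$.
Mutual information is a concave, $G$-invariant function of the input law.
Hence, if $G$ is transitive, a uniform input has mutual information $C\ln q$ with its output.

\subsection{Sampling the Outputs}

The next lemma says that a sparse random sample of independent variables can barely detect an event unless the event is very rare.

\begin{lemma}\label{lem:sample}
Let $X$ take finitely many values, and let $Y_1,\dots,Y_n$ be conditionally independent given $X$.
Let $A$ be an event of probability $\delta>0$ that is independent of $X$.
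Let $T\subseteq\{1,\dots,n\}$ be a random set, independent of $(X,\bY,1_A)$, with $\pr{v\in T}\le\rho$ for every $v$.
Then $Z\coloneqq(X,T,Y_T)$ satisfies
\[
\|P_{Z|A}-P_Z\|\le\sqrt{\tfrac{\rho}{2}\ln(e/\delta)}.
\]
\end{lemma}

\section{Codes}\label{sec:codes}

\subsection{Linear Codes and Posterior Samples}

Let $\bX$ be uniform on a linear code $\cC$ over $\F_q$, and let $\bY$ be the result of sending its symbols independently through $W$.
The SER at position $v$ is the least error probability of a (possibly randomized) guess of $X_v$ from $\bY$.
Symbol-MAP decoding attains it.

Given $\bY$, draw $\bX'$ from the conditional law of $\bX$, independently of $\bX$.
By construction, $(\bX,\bX',\bY)$ and $(\bX',\bX,\bY)$ have the same law.

\begin{lemma}\label{lem:pair}
If $G$ contains the additive group, then $\bX'-\bX$ is independent of $\bX$, and it is also independent of $\bX'$.
If $G$ contains the affine group, then in addition $X_v'-X_v$ takes all nonzero values with equal probability, for each position $v$.
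\end{lemma}

\subsection{Generalized Reed--Muller Codes and Puncturing}

For integers $r,m\ge0$, the GRM code $\RM_q(r,m)$ is the space of functions $\F_q^m\to\F_q$ defined by polynomials of total degree at most $r$.
Its positions are the points of $\F_q^m$.
The monomials of degree at most $r$ whose exponents are all less than $q$ form a basis, so its rate is
\begin{equation}\label{eq:rate}
R_q(r,m)=\pr{D_1+\dots+D_m\le r},
\end{equation}
where the $D_i$ are independent and uniform on $\{0,\dots,q-1\}$.

The code contains the constant functions, so each $X_v$ is uniform.
An affine substitution cannot raise the degree of a polynomial, and this has two consequences.
First, translations of $\F_q^m$ preserve the law of $(\bX,\bY)$, so all positions have the same SER.
Second, the restriction of a codeword to an $n$-dimensional subspace, written in linear coordinates, belongs to $\RM_q(r,n)$.

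\begin{lemma}\label{lem:rate}
For integers $r\ge0$, $m\ge1$, and $0\le k\le m/2$,
\[
R_q(r,m-k)\le R_q(r,m)+kq/\sqrt m.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Information in a Subspace}

From here on, $\cC=\RM_q(r,m)$, and $X_0$ is the symbol at the origin of $\F_q^m$.
If the code punctured to a subspace has rate below capacity, then the other outputs in that subspace carry information about $X_0$.

\begin{lemma}\label{lem:weak}
If $G$ is transitive, then every $n$-dimensional subspace $S\subseteq\F_q^m$ satisfies
\[
I(X_0;Y_{S\setminus\{0\}})\ge\big(C-R_q(r,n)\big)\ln q.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $m\ge1$.
Set $k\coloneqq\lfloor\gamma\sqrt m/(2q)\rfloor$, which is at most $m/2$.
Choose a subspace $S$ of dimension $m-k$ uniformly at random, independently of $(\bX,\bX',\bY)$, and put
\[
T\coloneqq S\setminus\{0\},\qquad U\coloneqq(T,Y_T).
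\]
Each nonzero point lies in $T$ with probability $(q^{m-k}-1)/(q^m-1)\le q^{-k}$.
Lemma~\ref{lem:rate} gives $R_q(r,m-k)\le C-\gamma/2$, so averaging Lemma~\ref{lem:weak} over $S$ yields
\begin{equation}\label{eq:lower}
I(X_0;U)\ge\tfrac{\gamma}{2}\ln q.
\end{equation}

For $b\in\F_q$, we measure how well $U$ detects a shift by $b$ with
\[
\theta(b)\coloneqq\|P_{X_0+b,\,U}-P_{X_0,\,U}\|.
\]
The triangle inequality gives $\theta(b+b')\le\theta(b)+\theta(b')$.
Let $p(x\mid U)\coloneqq\pr{X_0=x\mid U}$.
Using $\ln t\le t-1$ and $\sum_xp(x\mid U)=1$, we get
\begin{align}
I(X_0;U)&=\ex{\ln\big(q\,p(X_0\mid U)\big)}\le\ex{q\,p(X_0\mid U)-1}\notag\\
&=\sum_{b\ne0}\ex{p(X_0\mid U)-p(X_0+b\mid U)}\notag\\
&\le\sum_{b\ne0}\theta(b).\label{eq:upper}
\end{align}

Now let $a$ be a most likely nonzero value of $X_0'-X_0$.
Let $A\coloneqq\{X_0'=X_0+a\}$ and $\delta\coloneqq\pr{A}$.
Since $X_0'$ is a guess of $X_0$ made from $\bY$, we have $\ser\le(q-1)\delta$, and we may assume $\delta>0$.

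By Lemma~\ref{lem:pair}, the event $A$ is independent of $\bX$ and is also independent of $\bX'$.
So Lemma~\ref{lem:sample} applies, with $\rho=q^{-k}$, to each of the identically distributed pairs $(\bX,\bY)$ and $(\bX',\bY)$.
Writing $\eps\coloneqq\sqrt{\frac12q^{-k}\ln(e/\delta)}$, we obtain
\begin{equation}\label{eq:swap}
\begin{aligned}
\|P_{X_0+a,\,U|A}-P_{X_0+a,\,U}\|&\le\eps,\\
\|P_{X_0',\,U|A}-P_{X_0,\,U}\|&\le\eps.
\end{aligned}
\end{equation}
The two conditional laws are equal, because $X_0'=X_0+a$ on $A$.
Therefore $\theta(a)\le2\eps$.

In case (i), Lemma~\ref{lem:pair} shows that any $b\ne0$ could have been chosen as $a$, so $\theta(b)\le2\eps$.
In case (ii), any $b\neq0$ is a sum of at most $q-1$ copies of $a$, so $\theta(b)\le2(q-1)\eps$.
In both cases, \eqref{eq:lower} and \eqref{eq:upper} give
\[
\tfrac{\gamma}{2}\ln q\le2(q-1)^2\eps.
\]
Since $\ln q\ge(q-1)/q$, it follows that $\eps\ge\gamma/(4q^2)$, that is,
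\[
\delta\le e\cdot\exp\big(-\gamma^2q^{k-4}/8\big).
\]
Together with $\ser\le(q-1)\delta$ and $k>\gamma\sqrt m/(2q)-1$, this proves~\eqref{eq:main}.

Along a sequence as in the theorem, $m\to\infty$ and $\gamma\to C-R>0$, so~\eqref{eq:main} gives $q^m\cdot\ser\to0$.
By a union bound over the positions, the block-MAP error probability also tends to zero. \qed

\begin{remark}
Additive symmetry is not enough for general $q$.
Over $\F_4$, the channel $x\mapsto x+x^2$ has additive symmetry and capacity $1/2$.
Adding the all-ones word to a codeword changes every symbol and no output, so the SER is at least $1/2$.
In this example $\theta(1)=0$, but the multiples of $1$ do not exhaust the field.
\end{remark}

\subsection{Proofs of Corollaries~\ref{cor:prime} and~\ref{cor:scramble}}

If $G$ is transitive, then $q$ divides $|G|$.
For prime $q$, Cauchy's theorem gives an element of order $q$, which must be a $q$-cycle.
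Label the inputs so that this cycle is $x\mapsto x+1$.
Then case (ii) applies, which proves Corollary~\ref{cor:prime}.

For Corollary~\ref{cor:scramble}, consider the channel that sends $\sigma x$ through $W$ and outputs $(y,\sigma)$, where $\sigma$ is uniform on the affine group.
In the form~\eqref{eq:standard}, its output is $\sigma^{-1}y$ and its reference measure is the average of $\sigma^{-1}\bar W$ over $\sigma$.
This average is invariant under the affine group, so case (i) applies.
The capacity of this channel is attained by a uniform input and hence equals $I_s$. \qed

\appendices

\section{Proof of the Result in Section~\ref{sec:channels}}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $F\coloneqq1_A$ and $i_v\coloneqq I(F;Y_v\mid X,Y_{<v})$, where $Y_{<v}=(Y_1,\dots,Y_{v-1})$.
The chain rule gives $\sum_vi_v=I(F;\bY\mid X)\le H(F)$.
For a fixed set $t$, it also gives
\begin{align*}
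I(F;Y_t\mid X)&=\sum_{v\in t}I\big(F;Y_v\mid X,Y_{\{u\in t\,:\,u<v\}}\big)\\
&\le\sum_{v\in t}I(F,Y_{<v};Y_v\mid X)=\sum_{v\in t}i_v,
\end{align*}
where the last step uses $I(Y_{<v};Y_v\mid X)=0$.
Since $F$ is independent of $(X,T)$, averaging over $T$ gives $I(F;Z)\le\rho H(F)$.
Keeping only the term $F=1$ in $I(F;Z)$, and using $-(1-\delta)\ln(1-\delta)\le\delta$, we get
\[
\delta\,D(P_{Z|A}\,\|\,P_Z)\le I(F;Z)\le\rho H(F)\le\rho\,\delta\ln(e/\delta).
\]
Divide by $\delta$ and apply Pinsker's inequality.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:codes}}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $L_{\bc}(\by)\coloneqq\prod_vy_v(c_v)$.
By~\eqref{eq:standard}, with $0/0=0$,
\[
\pr{\bX=\bc,\bX'=\bc'}=\frac1{|\cC|}\int\frac{L_{\bc}(\by)L_{\bc'}(\by)}{\sum_{\bc''\in\cC}L_{\bc''}(\by)}\prod_v\bar W(dy_v).
\]
Suppose that $\sigma=(\sigma_v)$, with each $\sigma_v\in G$, permutes $\cC$ when applied position by position.
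The substitution $\by\mapsto\sigma\by$ preserves the measure, and $L_{\sigma\bc}(\sigma\by)=L_{\bc}(\by)$.
Hence $(\sigma\bX,\sigma\bX')$ has the same law as $(\bX,\bX')$.

Taking $\sigma$ to be the addition of a codeword shows that $\pr{\bX=\bc,\,\bX'-\bX=\bm d}$ is the same for all $\bc\in\cC$.
So $\bX'-\bX$ is independent of $\bX$, and exchanging the two codewords shows that it is independent of $\bX'$.
Taking $\sigma$ to be multiplication by $\alpha\ne0$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
We argue as in the entropy proof of Chang's inequality~\cite{IMR}.
For $n\ge1$, let $A\coloneqq\{D_1+\dots+D_n\le r\}$ and let $J$ be an independent uniform index in $\{1,\dots,n\}$.
By~\eqref{eq:rate}, $\delta\coloneqq\pr{A}=R_q(r,n)>0$ and $\pr{A\mid D_J=0}=R_q(r,n-1)$.
Bayes' rule and Lemma~\ref{lem:sample}, applied to the $D_i$ with $X$ constant and $T=\{J\}$, give
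\[
\frac{R_q(r,n-1)-\delta}{q\delta}=\pr{D_J=0\mid A}-\frac1q\le\sqrt{\frac{\ln(e/\delta)}{2n}}.
\]
Since $\delta^2\ln(e/\delta)\le\delta\le1$, we get $R_q(r,n-1)-R_q(r,n)\le q/\sqrt{2n}$.
Sum this over $m-k<n\le m$, where $2n\ge m$.
\end{proof}

\section{Proof of the Lemma in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Order $S$, and let $Y_{<v}$ denote the outputs in $S$ that precede $v$.
The restriction $X_S$ takes at most $q^{|S|R_q(r,n)}$ values, so the chain rule gives
\begin{align*}
|S|\,R_q(r,n)\ln q&\ge I(X_S;Y_S)\\
&=\sum_{v\in S}\big(I(X_S,Y_{<v};Y_v)-I(Y_{<v};Y_v)\big).
\end{align*}
The first term in each summand is at least $I(X_v;Y_v)=C\ln q$.
The second is at most $I(X_v;Y_{S\setminus\{v\}})$, by data processing along the Markov chain $Y_v-X_v-Y_{S\setminus\{v\}}$.
Translation by $-v$ preserves $S$, so this quantity equals $I(X_0;Y_{S\setminus\{0\}})$.
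Dividing by $|S|$ completes the proof.
\end{proof}

\end{document}
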